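# An Exponential Identifiability Gap For Fixing Schedules In Missing Data DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharya, Nabi, Shpitser and Robins identify the target law of a missing data DAG by fixing variables along a partial order, called a fixing schedule. We determine how far this method falls short on typical graphs. In a random missing data DAG with $n$ variables and degree parameter $d$, schedules cease to exist when $d$ is of order $\log n$. An unrestricted target law remains identified until $d$ is of order $n^{1/3}$: the probability of identification is $\exp(-d^3/2n)+o(1)$, and a polynomial time algorithm attains it. This follows from a completeness result for all locally sparse DAGs, with an optimal density constant. We also show that deciding whether schedules exist is NP-complete, even when the full law is identified.

## 1 INTRODUCTION

When data are missing not at random, the distribution of interest can be recovered only under assumptions on the missingness process. A directed acyclic graph (DAG) is a convenient way to state such assumptions, and it allows identification to be studied with tools from causal inference [5, 9].

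Bhattacharya et al. [2] extended these tools by fixing sets of variables, following partial orders, and treating some variables as hidden. They left open whether their algorithm is complete, and whether its fixing schedules can be found efficiently. Nabi et al. [7] showed by a three-variable example that it is incomplete. They also proved that the *full* law is identified exactly when there is no self-censoring and no colluder. For the *target* law, Nabi and Bhattacharya [6] found an obstruction called the criss-cross, which Karvanen [4] extended to graphs with hidden variables. Guo and Nabi [3] gave a constructive weighting algorithm. These results do not tell us whether the graphs missed by fixing schedules are rare or typical, or how many of them any method could handle.

In this paper we answer both questions for random DAGs in which each possible edge into a missingness indicator has probability $d/n$. For an unrestricted target law, the entries below hold with probability tending to one (w.h.p.), where $C$ is an absolute constant.

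| Property | Holds if | Fails if |
|---|---|---|
| Full law is identified (from [7]) | $d\to0$ | $d\to\infty$ |
| Every indicator has a schedule | $d\le\frac15\ln n$ | $d\ge C\ln n$ |
| Target law is identified | $d\ll n^{1/3}$ | $d\gg n^{1/3}$ |

The range of degrees covered by [2] can therefore be improved exponentially, up to $n^{1/3}$ and no further. More precisely, if edges are added in random order, then w.h.p. a polynomial time algorithm succeeds until the very edge that destroys identification. We also settle the efficiency question of [2] negatively, unless P = NP.

Section 2 reviews missing data DAGs and fixing schedules, and section 3 defines the random model. Section 4 illustrates the obstacles by examples. Section 5 gives the lower bounds, section 6 gives the algorithm and its completeness properties, and section 7 concludes. Longer proofs are in the appendix.

## 2 PRELIMINARIES

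### 2.1 MISSING DATA DAGS

Each index $i\in\{1,\dots,n\}$ has a counterfactual $X_i^{(1)}$, a binary indicator $R_i$, and a proxy $X_i$. The proxy equals $X_i^{(1)}$ if $R_i=1$ and "?" otherwise. It is a child of these two vertices and has no children. Counterfactuals have only counterfactuals as parents, and we call the DAG on them the *target graph*. A complete target graph leaves the target law $p(\mathbf X^{(1)})$ unrestricted.

We write $i\to j$ for the edge $R_i\to R_j$, and $i\Rightarrow j$ for the edge $X_i^{(1)}\to R_j$. Let $A_j=\{i:i\Rightarrow j\}$ and $B_j=\{i:i\to j\}$. Indices are numbered so that $i\to j$ implies $i<j$. We assume there is no self-censoring edge $j\Rightarrow j$. The full law is

$$p(x,r)=p(x)\prod_{j}\pi_j(r_j\mid x_{A_j},r_{B_j}),\tag{1}$$

where $\pi_j$ is the *propensity score* of $R_j$. State spaces are finite but arbitrary, and full laws are strictly positive. A quantity is *identified* if it is determined by the observed law $p(\mathbf R,\mathbf X)$. By (1), the target law is identified if every $\pi_j$ is identified at $r=\mathbf 1$.

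A *colluder* is a pair with $i\to j$ and $i\Rightarrow j$. It is a *criss-cross* if also $j\Rightarrow i$.

### 2.2 FIXING SCHEDULES

A *schedule* for $R_k$ [2] consists of disjoint *blocks* of vertices from $\mathbf X^{(1)}\cup\mathbf R$, a strict partial order on the blocks with greatest element $\{R_k\}$, and a set of hidden counterfactuals for each block.

The *current graph* of a block is obtained by deleting all edges into earlier blocks, and then removing the hidden counterfactuals by latent projection. We need two facts about this projection. It preserves edges between the remaining vertices, and it joins any two remaining children of a hidden vertex by an edge $\leftrightarrow$. The connected components of the $\leftrightarrow$ edges are called *districts*. Every vertex counts as its own descendant.

Each block is partitioned into *pieces* $\mathbf Z$, each contained in a district $\operatorname{dis}(\mathbf Z)$ of the current graph. Define

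$$\operatorname{mb}(\mathbf Z)=\big(\operatorname{dis}(\mathbf Z)\cup\operatorname{pa}(\operatorname{dis}(\mathbf Z))\big)\setminus\mathbf Z,\qquad \mathbf R_{\mathbf Z}=\{R_j\notin\mathbf Z:X_j^{(1)}\in\mathbf Z\cup\operatorname{mb}(\mathbf Z)\}.$$

An indicator is *selected* at a block if it lies in no earlier block, but belongs to $\mathbf R_{\mathbf Y}$ for a piece $\mathbf Y$ of an earlier block. Let $\mathbf S$ denote the selected indicators. The schedule is *valid* if every piece satisfies the following in its current graph, with independence read by m-separation.

- (i) $\operatorname{de}(\mathbf Z)\cap\operatorname{dis}(\mathbf Z)\subseteq\mathbf Z$.
- (ii) $\mathbf S\cap\mathbf Z=\emptyset$.
- (iii) $\mathbf Z\perp\!\!\!\perp(\mathbf S\cup\mathbf R_{\mathbf Z})\setminus\operatorname{mb}(\mathbf Z)\mid\operatorname{mb}(\mathbf Z)$.
- (iv) For $R_m\in\mathbf Z$, let $K_m$ be the district of $R_m$ after the other members of $\mathbf Z$ are deleted. If $R_j$ is selected, or if $X_j^{(1)}\in K_m\cup\operatorname{pa}(K_m)$, then $R_j\notin\operatorname{de}(R_m)$.

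Conditions (i)–(iii) are those listed in [2]. Condition (iv) makes explicit that the fixing weights must be computable from observed data. Fixing divides by the conditional law of $\mathbf Z$ given $\operatorname{mb}(\mathbf Z)$, one factor at a time. The factor for $R_m$ conditions on non-descendants that include the rest of $K_m\cup\operatorname{pa}(K_m)$, and the data supply it only after the indicators named in (iv) are added to this conditioning set.

For a singleton piece $\{R_m\}$, (iv) adds only the requirement $X_m^{(1)}\notin\operatorname{mb}(R_m)$. Without it the definition would accept self-censoring. The examples of [2] satisfy (iv).

There are further restrictions in [2] on the choice of hidden sets. They hold when nothing is hidden, and our lower bounds do not use them. From now on "schedule" means "valid schedule". The algorithm of [2] succeeds when every indicator has one.

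## 3 RANDOM MISSING DATA MODELS

Let $\rho=d/n$. The random DAG $\mathcal G(n,d)$ contains each edge $i\to j$ with $i<j$, and each edge $i\Rightarrow j$ with $i\ne j$, independently with probability $\rho$. An indicator thus has about $d$ counterfactual parents on average. The target graph is arbitrary unless stated otherwise.

The $\to$ edges form the random DAG of Barak and Erdős [1], in which large descendant sets emerge at logarithmic degree [8]. Since distinct pairs of indices are independent,

$$\Pr(\text{no colluder})=e^{-d^2/2}+o(1),\qquad \Pr(\text{no criss-cross})=(1-\rho^3)^{\binom n2}=e^{-d^3/2n}+o(1).\tag{2}$$

By [7, Theorem 2], the first quantity is the probability that the full law is identified.

## 4 EXAMPLES OF OBSTACLES TO IDENTIFICATION

**Example 1.** We first recall the criss-cross [6, Theorem 3], using a witness that we will reuse. Let $1\to2$, $1\Rightarrow2$ and $2\Rightarrow1$, and let $X_1^{(1)}=S$ and $X_2^{(1)}=Y$ take values $\pm1$. For $|\theta|\le1/10$, put

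$$p(s,y,R_1=1)=\frac{2+sy}{16},\qquad p(s,y,R_1=0)=\frac{(2+sy)(1+\theta y)}{16}.$$

The score of $R_1$ then depends only on $y$. Let $R_2=1$ with probability $g(S,R_1)$, where

$$g(s,1)=\frac12,\qquad g(s,0)=\frac{1-2\theta s}{2(1-\theta^2)}\in\left(\tfrac14,\tfrac34\right).$$

Nothing on the event $R_1=1$ depends on $\theta$. Also $p(y,R_1=0,R_2=1)=1/8$ and $p(R_1=R_2=0)=1/4$. The observed law is therefore the same for all $\theta$, while $E[Y]=\theta/2$.

**Example 2.** Identification can fail without a criss-cross. Consider the five edges

$$1\to2,\quad 2\to3,\quad 1\Rightarrow2,\quad 1\Rightarrow3,\quad 3\Rightarrow1.$$

We use masking by parity, a familiar device in non-identification proofs [10]. Take $(S,Y,R_1)$ from Example 1. Let $T$ and $X_2^{(1)}$ be further independent fair bits, and put $X_1^{(1)}=(S,T)$ and $X_3^{(1)}=Y$. Draw a bit $V$ with mean $2g(S,R_1)-\frac12$, and set $R_2=V\oplus T$. Let $R_3=1$ with probability $\frac14+\frac12(R_2\oplus T)$.

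This law is positive and factorizes as required, and $p(R_3=1\mid S,Y,R_1)=g(S,R_1)$. On $R_1=1$, again nothing depends on $\theta$. On $R_1=0$ the bit $T$ is missing, and $R_2$ is a fair bit independent of $(Y,R_3)$. By the calculation in Example 1, the observed law does not depend on $\theta$, but $E[Y]$ does.

Both witnesses extend to any larger DAG with a complete target graph, by making all other counterfactuals and indicators independent fair bits.

**Example 3.** Our last example shows an obstacle specific to schedules. Take

$$1\to2\to4,\quad 1\to3\to4,\quad 4\to5\to6,$$
$$4\Rightarrow2,\quad 4\Rightarrow3,\quad 6\Rightarrow4,\quad 2\Rightarrow5,\quad 3\Rightarrow6,\quad j\Rightarrow1\ \text{ for all } j>1.$$

Since $6\Rightarrow4$ and $R_6$ descends from $R_4$, one of $R_5,R_6$ must be fixed before $R_4$. Fixing $R_5$ selects $R_2$, and fixing $R_6$ selects $R_3$. We can therefore obtain $\pi_2$ along the order $R_6,R_4,R_2$, and $\pi_3$ along the order $R_5,R_4,R_3$. Weighting by these two scores then identifies $\pi_1$.

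A schedule for $R_1$, however, must place $R_4$ before both $R_2$ and $R_3$. By transitivity, whichever of $R_5,R_6$ precedes $R_4$ precedes both of them, and selects one of them. So $R_1$ has no schedule. Lemma 2 below confirms that hidden variables and set fixing do not help.

## 5 LOWER BOUNDS FOR FIXING SCHEDULES

For $l\notin L$, let $D(l,L)$ be the set of indices reachable from $l$ by $\to$ paths that avoid $L$, including $l$ itself. An *order for $k$* is a strict partial order $\lhd$ on a set $I$ of indices, with greatest element $k$. For $l,m\in I$, define

$$L_l=\{j\in I:j\lhd l\},\qquad D_l=D(l,L_l),\qquad U_m=\bigcup_{l\,\rhd\, m}D_l .$$

**Lemma 1.** *Suppose that in some order for $k$, there is no $\Rightarrow$ edge from $D_l$ to $L_l\cup\{l\}$ for any $l\in I$. Then $R_k$ has a schedule.*

*Proof.* Use the blocks $\{R_l\}$, $l\in I$, and hide nothing. All districts are singletons, so (i) holds and $\operatorname{mb}(R_l)=\operatorname{pa}(R_l)$. At the block $\{R_l\}$, each $R_j\in\mathbf S\cup\mathbf R_{\{R_l\}}$ has $j\Rightarrow m$ for some $m\in L_l\cup\{l\}$. Hence $j\notin D_l$, so $R_j$ is a non-descendant of $R_l$. This gives (ii) and (iv), and the local Markov property gives (iii). ∎

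A converse must allow for hiding, which avoids selection but enlarges districts. Say that $m\notin U$ is *tied to* $U$ if the DAG has a path

$$X_m^{(1)}\to R_{u_1}\leftarrow X_{v_1}^{(1)}\to R_{u_2}\leftarrow\cdots\to R_{u_t}\leftarrow X_{v_t}^{(1)}\to R_m\tag{3}$$

with $t\ge1$ and all $u_i,v_i\in U$. Hiding the $X_{v_i}^{(1)}$ turns (3) into a colluding path in the sense of [7].

**Lemma 2.** *If $R_k$ has a schedule, then there is an order for $k$ such that*

- *(a) $A_l\cap D_l=\emptyset$ for every $l\in I$, and*
- *(b) no $m\in I$ is tied to $U_m$.*

*Proof.* Order the scheduled indicators by their blocks. Then $D_l$ indexes the indicator descendants of $R_l$ in its current graph. If $j\in D_l$, then $R_j$ lies in no block before that of $R_l$, and by (iv) it is not selected there. Consequently

$$X_j^{(1)}\notin\mathbf Y\cup\operatorname{mb}(\mathbf Y)\quad\text{for every piece $\mathbf Y$ of a block before that of $R_l$.}\tag{4}$$

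For (a), suppose $j\in A_l\cap D_l$. If $X_j^{(1)}$ is not hidden at the block of $R_l$, it is a parent of $R_l$, contrary to (iv). If it is hidden, then $R_l\leftrightarrow X_j$. The proxy $X_j$ descends from $R_l$ and belongs to no block, contrary to (i).

For (b), suppose (3) ties $m$ to $U_m$, and work in the current graph of the piece $\mathbf Z$ containing $R_m$. No $R_{u_i}$ belongs to this block or an earlier one, so no edge of (3) has been deleted.

By (4), $X_{v_t}^{(1)}$ must be hidden, since otherwise it would be a parent of $R_m$. Hence $R_{u_t}\leftrightarrow R_m$, and $R_{u_t}\in\operatorname{dis}(\mathbf Z)$. By (4) again, $X_{v_{t-1}}^{(1)}$ must be hidden. Continuing in this way gives $R_{u_1}\in K_m$.

If $X_m^{(1)}$ is not hidden, it is a parent of $K_m$, contrary to (iv) with $j=m$. If it is hidden, then $X_m\leftrightarrow R_{u_1}$, contrary to (i). ∎

Lemma 2 covers every target graph, every choice of hidden variables, and blocks of any size, including blocks that contain counterfactuals. It yields both of our lower bounds, which are proved in the appendix.

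**Proposition 1.** *Let $C=12000$. In $\mathcal G(n,d)$, the following hold w.h.p., for every target graph.*

- *(a) If $d\le\frac15\ln n$, every indicator has a schedule.*
- *(b) If $d\ge C\ln n$, then $R_1$ has no schedule, and at most $Cn\ln n/\min(d,\sqrt n)$ indicators have one.*

Part (b) is a large-scale version of Example 3. Transitivity forces some indicator to have a large set above it and a large set below it, and in a random graph two such sets always conflict.

This failure cannot be seen in small subgraphs. If $d=n^{o(1)}$, then by a first moment bound, w.h.p. every set of bounded size $s$ spans at most $s$ edges of types $\to$ and $\Rightarrow$. In the sub-DAG on such a set, each descendant set spans at most one $\Rightarrow$ edge. The proof of part (a) shows that all its indicators then have schedules.

**Proposition 2.** *It is NP-complete to decide whether every indicator of a missing data DAG has a schedule. This remains true for DAGs without colluders, whether the target graph is empty or complete.*

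By [7], the full law is identified in all of these instances. The hardness therefore lies in the search for schedules, and does not come from deciding identifiability.

## 6 AN ASYMPTOTICALLY COMPLETE ALGORITHM

Example 3 suggests that we should remember which values of a score are known, and forget how they were found. A *query* is a pair $(k,F)$ with $F\subseteq B_k$. It is *solved* if $\pi_k$ is identified for all $x_{A_k}$ and all $r_F$, with $r_{B_k\setminus F}=\mathbf 1$. Write $\partial D=\{j\notin D:B_j\cap D\ne\emptyset\}$.

The following weighting step is in substance the criterion of Guo and Nabi [3], together with their observation that selection propagates only through parents. Our contribution is its analysis in Propositions 3 and 4.

**Lemma 3.** *Let $(k,F)$ be a query, let $k\in D\subseteq\{k,\dots,n\}$, and put $M=D\cup F$. Suppose that $A_j\cap M=\emptyset$ for all $j\in\partial D\cup\{k\}$, and that $(j,B_j\cap M)$ is solved for all $j\in\partial D$. Then $(k,F)$ is solved.*

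*Proof.* Fix $r_F$ and the values $x_{-M}$ of the counterfactuals outside $M$. Set $r_j=1$ for $j\notin M$, which includes all $j\in\partial D$. The quantity

$$Q(r_k)=\sum_{r_{D\setminus\{k\}}}\frac{p(x_{-M},r)}{\prod_{j\in\partial D}\pi_j(1\mid x_{A_j},r_{B_j})}$$

is identified. Expand its numerator as the sum of (1) over $x_M$.

The factors indexed by $\partial D$ do not involve $x_M$, so they cancel. The factors outside $D\cup\partial D$ do not involve $r_D$. The factors indexed by $D\setminus\{k\}$ sum to one when summed in decreasing order of index. Finally, $\pi_k$ involves neither $x_M$ nor $r_{D\setminus\{k\}}$. Thus $Q(r_k)$ is $\pi_k(r_k\mid x_{A_k},r_{B_k})$ times a positive number that does not depend on $r_k$, and

$$\pi_k(1\mid x_{A_k},r_{B_k})=\frac{Q(1)}{Q(0)+Q(1)}.\tag{5}$$

This solves the query. ∎

The procedure $\mathrm{Solve}(k,F)$ grows a set $D$ until the lemma can be tried.

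1. Set $D=\{k\}$.
2. While there is a $j\in\partial D$ such that $A_j\cap(D\cup F)\neq\emptyset$ or $\mathrm{Solve}(j,B_j\cap(D\cup F))$ fails, add the smallest such $j$ to $D$.
3. Fail if $A_k\cap(D\cup F)\ne\emptyset$. Otherwise return (5).

Results of calls are cached. Recursive calls have $j>k$, so the procedure terminates, and it is sound by Lemma 3.

For a set $S$ of indices, let $e(S)$ count the $\to$ and $\Rightarrow$ edges with both ends in $S$. Call a DAG *locally sparse* if

$$e(S)<\tfrac53|S|\qquad\text{whenever } 1\le|S|\le45.\tag{6}$$

This places no constant bound on the average degree.

**Proposition 3.** *In a locally sparse DAG with no criss-cross, $\mathrm{Solve}(k,\emptyset)$ succeeds for every $k$, in time polynomial in $n$. Hence a locally sparse DAG with a complete target graph has an identified target law if and only if it has no criss-cross.*

The proof is in the appendix. Example 2 satisfies (6) with $\le$ in place of $<$, so the constant $5/3$ is optimal.

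**Proposition 4.** *Let the target graph be complete.*

- *(a) Add the possible edges of $\mathcal G(n,d)$ one at a time in uniformly random order. W.h.p., Solve identifies the target law in polynomial time at every step before the first criss-cross appears, and the target law is not identified from that step on.*
- *(b) For any $d=d(n)$, the target law of $\mathcal G(n,d)$ is identified with probability $e^{-d^3/2n}+o(1)$.*
- *(c) Conditionally on having no criss-cross, the target law is w.h.p. identified if $d\ll n^{2/5}$, and w.h.p. not identified if $n^{2/5}\ll d<n$.*

*Proof.* The expected number of sets violating (6) is

$$O\Big(\sum_{s=1}^{45}(n\rho^{5/3})^s\Big),\tag{7}$$

which tends to zero if $\rho\ll n^{-3/5}$. Give the possible edges independent uniform labels in $[0,1]$, and add them in increasing order. At label $n^{-5/8}$, the graph is w.h.p. locally sparse by (7), and w.h.p. contains a criss-cross by (2). All earlier graphs are then locally sparse as well. Part (a) follows from Proposition 3 and Example 1, and part (b) follows from (a) and (2).

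Under the conditioning in (c), distinct pairs of indices remain independent. A specified set of $t\in\{1,2\}$ edges on one pair is present with probability $(\rho^t-\rho^3)/(1-\rho^3)$, which lies between $\rho^t/3$ and $\rho^t$. So (7) still applies, proving the first half of (c).

For the second half, let $H$ count the increasing triples of indices that carry the edges of Example 2. Then $E[H]=\Theta(n^3\rho^5)\to\infty$. Two distinct triples are independent unless they share a pair, in which case they require at least eight edges together. Thus $\operatorname{Var}H\le E[H]+O(n^4\rho^8)=o(E[H]^2)$, and $H>0$ w.h.p. ∎

**Corollary 1.** *Suppose $\ln n\ll d\ll n^{1/3}$. Then w.h.p., for every target graph, Solve identifies the target law, the full law is not identified, and only $o(n)$ indicators have a schedule.*

*Proof.* Combine (2), (7), and Propositions 1 and 3. ∎

## 7 DISCUSSION AND CONCLUSION

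We have shown that fixing schedules reach logarithmic degree, while identification of the target law reaches degree $n^{1/3}$. Inverse weighting is itself enough to close this gap. The loss comes from placing all intermediate steps in one transitive order, along which selection accumulates. The same feature makes schedules NP-hard to find.

The constants in Proposition 1 are far apart and have not been optimized. We do not know whether schedules have a sharp threshold. Our lower bounds do not apply to the algorithm of [3], whose pruning rule we have not analyzed. Finally, our completeness results cover locally sparse DAGs and almost all DAGs of each density, with an unrestricted target law. They do not characterize identification in every DAG.

## APPENDIX

### A. Proof of Proposition 1

**Part (a).** Let $\Delta_k=D(k,\emptyset)$, and reveal its members in increasing order. When $a$ members have been found, the next index joins with probability at most $a\rho$. If it does, the product $a(a+1)(a+2)(a+3)$ is multiplied by $1+4/a$. Hence

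$$E|\Delta_k|^4\le24(1+4\rho)^n\le24e^{4d}.$$

The $\Rightarrow$ edges are independent of $\Delta_k$. So the probability that some $\Delta_k$ spans two of them is at most $24n\rho^2e^{4d}=24d^2e^{4d}/n=o(1)$.

Suppose $\Delta_k$ spans at most one $\Rightarrow$ edge. If $A_k\cap\Delta_k=\emptyset$, apply Lemma 1 with $I=\{k\}$. Otherwise that edge is $j\Rightarrow k$, and Lemma 1 applies with $I=\{j,k\}$ and $j\lhd k$.

**Part (b).** Conditions (a) and (b) of Lemma 2 survive the deletion of edges. It therefore suffices to rule them out when $d\le\sqrt n$. Put

$$w=8\lceil16/\rho\rceil,\qquad t=\lceil\log_2n\rceil,\qquad N=10tw,\qquad s=N/150.$$

Then $w\ge\sqrt n$, $\rho w\ge128$ and $\rho N\ge1280\ln n$. For large $n$ we also have $6N<C\ln n/\rho\le n$.

Let $\Omega$ be the last $6N$ indices, divided into consecutive *segments* $\Omega_1,\dots,\Omega_6$ of size $N$. We establish four properties that hold w.h.p., and deduce that no $R_k$ with $k\le n-6N$ has a schedule. Throughout, "reaches" refers to $\to$ paths.

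**(P1)** *Every $i$ reaches every $j\ge i+N$.*

Reveal the descendants of $i$ in increasing order. When $a$ have been found, the next index joins with probability at least $1-e^{-a\rho}$. So the waiting time is dominated by one plus an exponential variable of rate $a\rho$.

The sum of independent such exponentials over $a\le N/4$ is distributed as the maximum of $N/4$ independent exponentials of rate $\rho$. It exceeds $N/4$ with probability at most $ne^{-\rho N/4}$. Otherwise $i$ has at least $N/4$ descendants up to $i+N/2$, and $j$ is a child of none of them with probability at most $e^{-\rho N/4}$. A union bound over $i,j$ proves (P1).

**(P2)** *Every subset $Y$ of a segment with $|Y|\ge N/2$ contains an index that reaches at least $N/40$ indices by paths inside $Y$.*

Divide each segment into $10t$ consecutive layers of size $w$. Any two sets of size at least $w/8$, lying in different layers, are joined by a $\to$ edge, except with total probability at most

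$$n^2\,4^we^{-\rho w^2/64}\le n^2(4e^{-2})^w=o(1).$$

Assume this holds. If exactly $h$ layers contain at least $3w/8$ members of $Y$, then $5tw\le hw+(10t-h)3w/8$, so $h\ge2t$. Let $Y_1,\dots,Y_{2t}$ be the parts of $Y$ in the first $2t$ such layers, and consider only paths inside $Y$. A set that reaches $w/8$ members of $Y_i$ misses fewer than $w/8$ members of each later part, and so reaches at least $w/4$ of them.

We now use a halving argument of a kind standard for expanders. Let $S_1=Y_1$. Given $S_i$ reaching at least $w/4$ members of $Y_i$, split it as evenly as possible. One half, $S_{i+1}$, reaches at least $w/8$ members of $Y_i$, and hence at least $w/4$ members of every later part. Since $|Y_1|\le2^t$, the set $S_{t+1}$ is a single index. It reaches at least $tw/4=N/40$ members of $Y_{t+1}\cup\dots\cup Y_{2t}$.

**(P3)** *If $U\subseteq\Omega$ and $|U|\ge3s$, then fewer than $2s$ indices of $\Omega\setminus U$ fail to be tied to $U$.*

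For any two subsets of $\Omega$ of size at least $s$, there is a $\Rightarrow$ edge from the first to the second, except with total probability at most $4^{6N}e^{-\rho s(s-1)}$. This is $o(1)$ because $\rho N\to\infty$. Assume this edge property holds.

Consider the bipartite graph of $\Rightarrow$ edges between $\{X_u^{(1)}:u\in U\}$ and $\{R_u:u\in U\}$. Suppose each connected component had fewer than $s$ counterfactuals. We could then divide the components into two groups with at least $s$ counterfactuals each. Each group would omit fewer than $s$ indicators, giving $|U|<2s$, a contradiction.

So some component has at least $s$ counterfactuals. It omits fewer than $s$ indicators, and therefore also fewer than $s$ counterfactuals. It is thus the unique component containing at least two thirds of each side. Call it the *core* of $U$.

An index $m\notin U$ is tied to $U$ whenever $X_m^{(1)}$ has a child in the core and $R_m$ has a counterfactual parent in the core. By the edge property, each requirement fails for fewer than $s$ indices of $\Omega\setminus U$.

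**(P4)** *For every $l$ and every $L\not\ni l$, put $U=(D(l,L)\cap\Omega)\setminus\{l\}$. If $|U|\ge3s$, then either $A_l\cap U\ne\emptyset$ or some $m\in L$ is tied to $U$.*

Fix $(l,L)$. Condition on all $\to$ edges, which determine $U$, and on the $\Rightarrow$ edges inside $U$. Suppose $|U|\ge 3s$ and $U$ has a core.

The set $L\cup\{l\}$ is disjoint from $U$, so its members have mutually disjoint sets of unexposed $\Rightarrow$ edges to and from $U$. For (P4) to fail, $R_l$ must have no counterfactual parent in the core, and each $m\in L$ must fail one of the two requirements above. These events are independent, and each has probability at most

$$2e^{-2\rho|U|/3}\le2e^{-\rho N/75}\le n^{-2}.$$

There are at most $n^a$ pairs $(l,L)$ with $|L|+1=a$. So the probability of a failure in which $U$ has a core is at most $\sum_{a\ge1}n^{-a}=o(1)$. The proof of (P3) shows that w.h.p. all these sets $U$ have cores.

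**Conclusion.** Assume (P1)–(P4), and suppose some $k\le n-6N$ has an order as in Lemma 2.

First, if $l\in I$ reaches $v$, then $v\in D_m$ for some $m\in L_l\cup\{l\}$. This follows by induction along the path. Indeed, suppose $v\in D_m$ and $v\to v'$. Then either $v'\in D_m$, or $v'\in L_m\subseteq L_l$ and $v'\in D_{v'}$.

Next we claim that

$$|L_l\cap\Omega_b|>N/2\qquad\text{whenever } l\in I \text{ and } l+N\le\min\Omega_b.\tag{8}$$

Otherwise, apply (P2) to $Y=\Omega_b\setminus L_l$ to obtain an index $v$. By (P1), $l$ reaches $v$, so $v\in D_m$ for some $m\in L_l\cup\{l\}$. Since $L_m\subseteq L_l$ is disjoint from $Y$, the set $D_m$ contains everything that $v$ reaches inside $Y$. Thus $|(D_m\cap\Omega)\setminus\{m\}|\ge N/40-1\ge3s$. By (P4), either $A_m\cap D_m\ne\emptyset$, or some $m'\lhd m$ is tied to $D_m\subseteq U_{m'}$. Both alternatives contradict Lemma 2, which proves (8).

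By (8), the set $P=L_k\cap\Omega_2$ has more than $N/2$ members. By (8) again, each of them lies above more than half of $\Omega_4$. By averaging, there is an $m\in I\cap\Omega_4$ for which

$$U=\{l\in P:m\lhd l\}$$

has more than $N/4$ members. A third application of (8) gives $|L_m\cap\Omega_6|>N/2>2s$. By (P3), some $m'\in L_m\cap\Omega_6$ is tied to $U$. Transitivity gives $m'\lhd l$ for every $l\in U$, so $U\subseteq U_{m'}$. This contradicts Lemma 2(b). ∎

### B. Proof of Proposition 2

Schedules have polynomial size and their validity can be checked in polynomial time, so the problem is in NP. We reduce from 3-SAT with three distinct variables in each clause. Fix a linear order on the Boolean variables.

Create an index $o$, three indices $v_x,t_x,f_x$ for each variable $x$, and three indices $c,c',c''$ for each clause $c$. Add the following edges.

- For each $j\ne o$, add $j\Rightarrow o$.
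- For each variable $x$, add $v_x\to t_x\to f_x$ and $f_x\Rightarrow v_x$.
- For each clause $c$ on variables $x<y<z$, add the path $o\to c\to v_x\to c'\to v_y\to c''\to v_z$. Also add $v_z\Rightarrow c$, $c\Rightarrow c'$ and $c\Rightarrow c''$.
- For each variable $x$ in a clause $c$, add $c\Rightarrow f_x$ if it occurs positively, and $c\Rightarrow t_x$ if it occurs negatively.

The $\to$ edges are acyclic, since clause paths visit the variables in increasing order. There is no colluder and no self-censoring. The target graph is arbitrary.

*Suppose $R_o$ has a schedule*, and take an order from Lemma 2. Declare $x$ true exactly when $t_x\lhd v_x$. Consider a clause $c$.

Since $o\to c$ and $c\Rightarrow o$, condition (a) gives $c\lhd o$. If $c\Rightarrow m$ and $m\lhd c$, then the path

$$X_m^{(1)}\to R_o\leftarrow X_c^{(1)}\to R_m$$

ties $m$ to $\{o,c\}\subseteq U_m$. Hence, by (b), no $\Rightarrow$ edge goes from $c$ into $L_c$. In particular $c',c''\notin L_c$.

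By (a), $L_c$ must meet the clause path from $c$ to its last variable. So $v_x\lhd c$ for some variable $x$ of $c$. By (a) at $v_x$, at least one of $t_x,f_x$ precedes $v_x$, and hence precedes $c$. If $x$ occurs positively in $c$, then $f_x\notin L_c$, so $x$ is true. If it occurs negatively, then $t_x\notin L_c$, so $x$ is false. Every clause is therefore satisfied.

*Suppose the formula has a satisfying assignment.* Put $s_x=t_x$ if $x$ is true, and $s_x=f_x$ otherwise. For each clause $c$, choose a variable $x(c)$ that satisfies it. Let $I$ consist of $o$ and all indices $c,c',c'',v_x,s_x$. Define

$$L_o=I\setminus\{o\},\qquad L_{v_x}=\{s_x\},\qquad L_c=\{v_{x(c)},s_{x(c)}\}\cup\{b',b'':b\ne c\text{ a clause}\},$$

and let the other members of $I$ be minimal. This relation is a strict partial order. We check the hypothesis of Lemma 1, noting that a clause index $c$ is reachable only from $o$ and itself.

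- We have $D_o=\{o\}$, and no $\Rightarrow$ edge leaves $o$.
- The indices $t_x,f_x,c',c''$ receive $\Rightarrow$ edges only from clause indices. This handles the minimal elements.
- The set $D_{v_x}$ contains no clause index. It also omits $f_x$, which is cut off by $s_x$. So it sends no $\Rightarrow$ edge to $v_x$ or $s_x$.
- The set $D_c$ contains no other clause index, and $c\not\Rightarrow s_{x(c)}$. It omits $f_{x(c)}$. It also omits the last index $v_z$ of its clause path, because every path from $c$ to $v_z$ that avoids all $b',b''$ with $b\ne c$ passes through $v_{x(c)}$. So it sends no $\Rightarrow$ edge to $L_c\cup\{c\}$.

Restricting the order to $L_l\cup\{l\}$ gives a schedule for each $l\in I$. Each remaining index is some $t_x$ or $f_x$, for which the one-element order satisfies Lemma 1. ∎

### C. Proof of Proposition 3

Fix a query $(k,F)$ with $|F|\le7$. Call $W\subseteq\{k+1,\dots,n\}$ *supported* for this query if every $j\in W$ has an incoming $\to$ edge and an incoming $\Rightarrow$ edge from $W\cup F\cup\{k\}$.

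If $W$ is supported and $|W|\le37$, then $W\cup F\cup\{k\}$ has at most $45$ members. Counting edges by their heads, it spans at least $2|W|+|F|$ edges. By (6),

$$3(2|W|+|F|)\le5(|W|+|F|+1)-1,\qquad\text{so}\qquad|W|\le2|F|+4\le18.\tag{9}$$

We prove the following claim by downward induction on $k$.

*Throughout a call $\mathrm{Solve}(k,F)$ with $|F|\le7$, the set $D\setminus\{k\}$ is contained in a supported set $W$ of size at most $18$. Moreover, every query $(j,F')$ that the call makes has $|F'|\le7$.*

Initially take $W=\emptyset$. Suppose such a $W$ exists at some stage. Let $j\in\partial D$ and $F'=B_j\cap(D\cup F)$, and put $a=|W\setminus\{j\}|$. The set $W\cup F\cup\{k,j\}$ has $a+|F|+2\le27$ members, and spans at least $2a+|F|+|F'|$ edges. By (6),

$$3|F'|\le2|F|+9-a\le23.$$

Thus $|F'|\le7$, and the induction hypothesis applies to $(j,F')$.

Now suppose $j$ is added to $D$. It has an incoming $\to$ edge from $D$. If $A_j$ meets $D\cup F$, then $W\cup\{j\}$ is supported.

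Otherwise $\mathrm{Solve}(j,F')$ failed. By induction and step 3 of that call, there is a set $W'$ supported for $(j,F')$, with $|W'|\le18$, such that $A_j$ meets $W'\cup F'\cup\{j\}$. Since $F'\subseteq W\cup F\cup\{k\}$, the set $W\cup\{j\}\cup W'$ is supported for $(k,F)$.

In either case the new supported set has at most $37$ members, and hence at most $18$ by (9). This proves the claim.

It follows that the calls $\mathrm{Solve}(k,\emptyset)$ generate only $O(n^8)$ distinct queries. Each performs at most $n$ rounds of at most $n$ tests, so the running time is polynomial.

Finally, suppose $\mathrm{Solve}(k,\emptyset)$ fails, and take $W$ from the claim at the end of the call. Since there is no self-censoring, $A_k$ meets $W$. So $W\cup\{k\}$ spans at least $2|W|+1$ edges, and (6) gives

$$6|W|+3\le5|W|+4.$$

Hence $W=\{j\}$ for a single index $j$. Because $W$ is supported and there is no self-censoring, we have $k\to j$ and $k\Rightarrow j$. Because $A_k$ meets $W$, we have $j\Rightarrow k$. This is a criss-cross.

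In the absence of a criss-cross, all the calls therefore succeed, and the target law is identified by Lemma 3 and (1). The converse for a complete target graph is Example 1. ∎
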